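# Self-confirming correlation neglect and the wisdom of crowds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agents who follow the Bayesian heuristic of Levy and Razin multiply the posteriors they hear, as if these came from independent sources. We ask whether they can find out that this is false. We study tests that use one round of reports and require no knowledge of anyone's information structure. The state lies in an interval, the prior is uniform, and initial beliefs are smooth with an interior consensus at a nondegenerate peak. An undirected network is self-confirming, in that no test of small enough level ever rejects, exactly when every eigenvalue other than the largest, $r$, has modulus at most $\sqrt r$. Our main result is that such a network, whatever its size, aggregates at most $r^2/2+O(r^{3/2})$ signals' worth of information. The constant $1/2$ is sharp. In undirected networks of bounded degree that aggregate many signals, agents holding almost all of the influence generically reject their own model. With one-way links the trade-off disappears.

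## 1 Introduction

This paper asks whether people who neglect correlation can discover their mistake from what they hear. Levy and Razin, in *A simple Bayesian heuristic for social learning and groupthink*, study agents who combine posteriors by multiplying them. The rule is correct when the underlying signals are conditionally independent, and it is belief-free: it can be used without knowing how the others obtained their information. When it is repeated in a network, information is counted many times and independence fails. An agent who knows nothing about her neighbours' signals may seem to have no way of noticing this.

In fact the heuristic comes with its own test. To turn the product of posteriors into a density, the agent divides by its integral $Z$. Under every conditionally independent information structure, the probability that $Z\le\varepsilon$ is at most $\varepsilon$. The same number also determines the largest probability that any such structure can give to the reports she has heard. We can therefore ask in which networks the heuristic is *self-confirming*, so that the reports never become implausible, and how well those networks aggregate information.

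We consider a continuous state, smooth initial beliefs with an interior consensus, and tests based on the current round. Let $r$ be the largest eigenvalue of the network matrix. It is at most the largest number of people that anyone listens to, herself included. Theorem 1 gives a dichotomy for undirected networks. If no other eigenvalue of modulus above $\sqrt r$ is visible in an agent's neighbourhood, the reports she hears stay plausible forever. Otherwise, for generic initial beliefs, her $Z$ falls to zero at a doubly exponential rate. This happens even though all beliefs converge to the same point.

The main results show that self-confirmation is costly. We measure aggregation by the effective number of signals in the consensus. In a self-confirming undirected network this number is at most $r^2/2+O(r^{3/2})$, however many agents there are, and the constant cannot be improved (Theorem 2). When the effective number of signals is superpolynomial in $r$, the agents who generically reject the heuristic hold almost all of the influence (Theorem 3). Thus, in sparse undirected networks, a crowd that cannot detect its correlation neglect is not wise, and a wise crowd has overwhelming evidence against the rule that made it wise. The conflict depends on links being reciprocal. There are arbitrarily large directed networks, in which everyone hears two other people, that are self-confirming and weight all signals equally (Proposition 2).

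The limit of the heuristic is characterized by Levy and Razin (see also their 2018 article), by Rahimian and Jadbabaie (2016) for finite state spaces, and by Anunrojwong and Sothanaphan (2018) for general ones. These papers describe where beliefs go, and do not ask whether the agents' hypothesis survives along the way. Our notion of wisdom follows Golub and Jackson (2010). Whether a misspecified agent notices her error is studied in other settings by Cho and Kasa (2015), Gagnon-Bartsch and Rabin (2016), and Gagnon-Bartsch, Rabin and Schwartzstein. The test is a predictive check in the sense of Box (1980). The statistic $-\log Z$ is the conflict measure of Jensen et al. (1991), and a tail bound like that of Proposition 1(i) appears in Laskey (1991). The role of the second eigenvector in residual differences of opinion is due to DeMarzo, Vayanos and Zwiebel (2003), and the comparison of the second eigenvalue with $\sqrt r$ is familiar from Kesten and Stigum (1966).

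Theorems 2 and 3 belong to the family of Alon–Boppana bounds (Nilli 1991). For regular graphs, the polynomial method of Nozaki (2015) and Cioabă et al. (2016) bounds the number of vertices in terms of the second eigenvalue, and we borrow that method. The extensions to irregular graphs by Hoory (2005) and Jiang (2019) assume that the average degree stays large when a ball is deleted. We make no assumption on degrees. The number of agents can then be unbounded, and what we bound is the spread of the Perron vector.

## 2 The Model

The state $\omega\in[0,1]$ has a uniform common prior. Agent $i$ hears the posteriors of a set $N(i)$ of agents, which includes herself. Given positive continuous densities $h=(h^j)_{j\in N(i)}$, she adopts the belief $\prod_{j\in N(i)}h^j/Z(h)$, where
$$Z(h)=\int_0^1\prod_{j\in N(i)}h^j(\omega)\,d\omega .$$

Her hypothesis is that these posteriors come from some *independent structure*: each $j\in N(i)$ has observed a signal $s_j$ with density $p_j(s_j|\omega)$ relative to some measure, and the signals are independent given $\omega$. She does not know which structure it is. Accordingly, a *test of level $\varepsilon$* is a measurable set of profiles $h$, at which she rejects the hypothesis, that has probability at most $\varepsilon$ conditional on $s_i$ under every independent structure. Define the *plausibility* of $h$ by
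$$P(h)=\frac{Z(h)}{\prod_{j\in N(i)\setminus\{i\}}\max h^j}.$$

**Proposition 1:** *(i) The set $\{h:Z(h)\le\varepsilon\}$ is a test of level $\varepsilon$. (ii) Over all independent structures, the largest probability that the others hold exactly the posteriors $(h^j)_{j\ne i}$, given a signal that leads $i$ to $h^i$, is $P(h)$. In particular, no test of level below $P(h)$ rejects at $h$.*

**Proof:** Let $p_j(s_j)$ be the marginal density of $s_j$. By Bayes' rule $p_j(s_j|\omega)=p_j(s_j)h^j(\omega)$. Given $s_i$, the other signals therefore have joint density
$$\int h^i(\omega)\prod_{j\ne i}p_j(s_j|\omega)\,d\omega=Z(h)\prod_{j\ne i}p_j(s_j).$$
Integrating over $\{Z\le\varepsilon\}$ gives (i).

For (ii), let $a_j$ be the unconditional probability that $j$ holds $h^j$. The probability in question is $Z(h)\prod_{j\neq i}a_j$. Given $\omega$, agent $j$ holds $h^j$ with probability $a_jh^j(\omega)\le1$ for almost every $\omega$, so $a_j\le1/\max h^j$. Equality holds when each $j\in N(i)$ has a binary signal that equals 1 with probability $h^j(\omega)/\max h^j$. ∎

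### 2.1 Repeated communication

There are $n\ge2$ agents. Let $T_{ij}=1$ if $j\in N(i)$ and $T_{ij}=0$ otherwise, so that $T_{ii}=1$. The network is strongly connected. It is *undirected* if $T$ is symmetric. Write $d_i=|N(i)|$. The Perron eigenvalue $r$ of $T$ satisfies $2\le r\le\max_i d_i$. Let $\alpha$ and $v$ be its positive left and right eigenvectors, with $\sum_j\alpha_j=1$ and $\alpha\cdot v=1$. Then $T^k/r^k\to v\alpha^\top$. We call $\alpha_j$ the *influence* of $j$, and
$$n_e=1\Big/\sum_j\alpha_j^2$$
the *effective number of signals*.

All agents apply the heuristic in every round. With $\ell_j=\log h_0^j$, the belief of $i$ after $k$ rounds is
$$h_k^i\propto\exp f_k^i,\qquad f_k^i=\sum_j(T^k)_{ij}\ell_j .$$

The initial beliefs are *admissible* if each $\ell_j$ is $C^2$ on $[0,1]$ and $L=\sum_j\alpha_j\ell_j$ has a unique maximizer $\omega^*$, which is interior and has $L''(\omega^*)<0$. All beliefs then converge weakly to the point mass at $\omega^*$. The *score vector* $g=(\ell_j'(\omega^*))_j$ lies in the hyperplane $\alpha^\perp$.

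**Example 1:** Normal signals. Let $s_j$ be $\omega$ plus independent normal noise of variance $1/\tau$. The initial beliefs are admissible whenever $\sum_j\alpha_js_j\in(0,1)$, and then $\omega^*=\sum_j\alpha_js_j$. This weighted sum has variance $1/(\tau n_e)$, the same as the average of $n_e$ signals.

Let $Z_k^i$ and $P_k^i$ be the values of $Z$ and $P$ at the profile $(h_k^j)_{j\in N(i)}$.

- Agent $i$ *rejects* the heuristic if $Z_k^i\to0$. The test in Proposition 1(i) then rejects at every level from some round on.
- She *cannot reject* it if $\inf_kP_k^i>0$. There is then a positive level at which no test rejects in any round.

The network is *self-confirming* if, for all admissible initial beliefs, no agent can reject.

### 2.2 Who rejects the heuristic

In an undirected network, say that an eigenvalue $\lambda\ne r$ is *visible to $i$* if one of its eigenvectors is not identically zero on $N(i)$. Some eigenvalue is visible because $d_i\geq2$. Let $\lambda_i$ be the largest modulus of an eigenvalue visible to $i$.

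**Theorem 1:** *Let the initial beliefs be admissible.*

*(i) If $T$ is undirected and $\lambda_i^2\le r$, then $i$ cannot reject. If $\lambda_i^2<r$, then $P_k^i\to1/\sqrt r$.*

*(ii) If $T$ is undirected, there is a finite union $G$ of proper subspaces of $\alpha^\perp$, depending only on $T$, with the following property. If $g\notin G$, every agent with $\lambda_i^2>r$ rejects, and for large $k$ the ratio of $-\log Z_k^i$ to $(\lambda_i^2/r)^k$ lies between two positive constants.*

*(iii) In any network, if all eigenvalues other than $r$ have modulus below $\sqrt r$, then $P_k^i\to1/\sqrt r$ for all $i$.*

Call admissible beliefs *generic* if $g\notin G$. Multiplying each $h_0^j$ by $e^{t_j\omega}$, with $t\in\alpha^\perp$, preserves admissibility and replaces $g$ by $g+t$. So almost every such perturbation is generic. In Example 1, admissible beliefs are almost surely generic. It follows that

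$$\text{an undirected network is self-confirming}\iff\lambda^2\le r\ \text{ for every eigenvalue }\lambda\ne r. \tag{1}$$

The reason is a race between two rates. The modes of the reports that $i$ hears approach one another like $(\lambda_i/r)^k$, while the width of each report shrinks like $r^{-k/2}$. If the widths shrink faster, she hears nearly identical estimates that are nonetheless many standard deviations apart.

**Example 2:** Stars and rings. A star with $n\geq 3$ agents has eigenvalues $1\pm\sqrt{n-1}$ and $1$. It is self-confirming exactly when $n\le10$. A ring has eigenvalues $1+2\cos(2\pi l/n)$ and is self-confirming exactly when $n\le5$. The complete network is always self-confirming, and $P_k^i\to1/\sqrt n$.

**Proof of Theorem 1:** Put $c=-L''(\omega^*)$. For each $j$, $f_k^j/(r^kv_j)\to L$ in $C^2$. Hence for large $k$ the function $f_k^j$ has a unique maximizer $m_k^j$, and $m_k^j\to\omega^*$. On a fixed interval around $\omega^*$ its second derivative is at most $-cr^kv_j/3$. Outside that interval it is below its maximum by at least a constant times $r^k$. Substituting $\omega=m_k^j+u/\sqrt{cr^kv_j}$ and using dominated convergence,
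$$\max h_k^j=(1+o(1))\sqrt{cr^kv_j/2\pi}.$$

Fix $i$, write $m=m_{k+1}^i$, and let
$$D_k=\sum_{j\in N(i)}\big[f_k^j(m_k^j)-f_k^j(m)\big].$$
Evaluating $Z_k^ih_{k+1}^i=\prod_{j\in N(i)} h_k^j$ at $m$ gives $Z_k^i\max h_{k+1}^i=e^{-D_k}\prod_{j\in N(i)}\max h_k^j$. Therefore
$$P_k^i=(r^{-1/2}+o(1))\,e^{-D_k},\qquad \log Z_k^i=-D_k+O(k). \tag{2}$$

Between $m$ and $m_k^j$ the second derivative of $f_k^j$ is $-(1+o(1))cr^kv_j$. So the $j$-th term of $D_k$ equals $(1+o(1))\,(f_k^j)'(m)^2/(2cr^kv_j)$. Let $g_k=(\ell_j'(m))_j$, which tends to $g$. Then $(f_k^j)'(m)=(T^kg_k)_j$, and the first-order condition at $m$ is $(T^{k+1}g_k)_i=0$. Define $B:\mathbb R^n\to\mathbb R^{N(i)}$ by
$$(By)_j=y_j-\frac{v_j}{rv_i}(Ty)_i .$$
We obtain $(f_k^j)'(m)=(BT^kg_k)_j$. Thus, for large $k$ and up to positive constant factors,
$$D_k\asymp r^{-k}\,\|BT^kg_k\|^2. \tag{3}$$

Since $Bv=0$, we have $BT^k=B(T-rv\alpha^\top)^k$. Under the hypothesis of (iii) this is $o(r^{k/2})$, so $D_k\to0$ and (iii) follows from (2).

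Now let $T$ be symmetric and $Tu=\lambda u$ with $\lambda\ne r$. If $u$ vanishes on $N(i)$, then $Bu=0$. Conversely, $(Bu)_i=(1-\lambda/r)u_i$, so $Bu=0$ forces $u_i=0$, and then $u_j=(Bu)_j=0$ on $N(i)$. Only visible eigenvalues therefore contribute to $BT^k$, and $\|BT^k\|=O(\lambda_i^k)$. With (2), (3) and the positivity of each $P_k^i$, this proves (i).

If $\lambda_i^2>r$, let $\Pi_\pm$ be the orthogonal projections on the eigenspaces of $\pm\lambda_i$, one of which may be zero. Then
$$\lambda_i^{-k}BT^kg_k=B\big(\Pi_++(-1)^k\Pi_-\big)g+o(1).$$
The two eigenspaces are orthogonal and lie in $v^\perp=\alpha^\perp$, and $B$ does not vanish on both. So each of the two maps $B(\Pi_+\pm\Pi_-)$ has a proper kernel in $\alpha^\perp$. Let $G$ be the union of these kernels over all such $i$. For $g\notin G$ we get $D_k\asymp(\lambda_i^2/r)^k$, and (ii) follows from (2). ∎

## 3 Application I: Wisdom in undirected networks

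We now ask how much information can be aggregated by a society that cannot reject its model. Throughout this section the network is undirected, and
$$\rho=\sqrt r,\qquad K=\tfrac12\big(r^2+r^{3/2}\big).$$

**Theorem 2:** *There is an absolute constant $C$ such that every self-confirming undirected network satisfies*
$$n_e\le\frac{r^2}{2}+Cr^{3/2}\qquad\text{and}\qquad\max_j\alpha_j\ge\frac1K .$$
*For each $r\in\{4,16,64,\dots\}$ there is a self-confirming undirected network with $n_e=n=r^2/2$.*

So if nobody listens to more than $d$ people, the consensus of a self-confirming undirected network is worth at most about $d^2/2$ signals. Adding agents does not help, and neither does any arrangement of hubs and peripheries.

Theorem 2 shows only that someone generically rejects in a wise network. The next result shows that rejection is widespread. Let $S=\{i:\lambda_i^2\le r\}$. For generic beliefs, $S$ is exactly the set of agents who do not reject.

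**Theorem 3:** *In every undirected network,*
$$\sum_{i\in S}\alpha_i\le 7\,n_e^{-1/(4\log_2(2r))}.$$
*In particular, the influence of $S$ tends to zero along any sequence of networks with $\log n_e/\log r\to\infty$. If all agents have the same degree and $n>K$, then $S$ is empty.*

We first give the networks that attain the bound in Theorem 2. They are the graphs of de Caen, Mathon and Moorhouse (1995), with each agent also linked to herself. We include the short computation of their spectrum.

**Example 3:** An extremal network. Let $\mathbb F$ be the field with $2^m$ elements, $m$ odd. Agents are triples $(a,\beta,x)\in\mathbb F\times\{0,1\}\times\mathbb F$. Link $(a,\beta,x)$ and $(b,\gamma,y)$ when
$$x+y=a^2b+ab^2+(\beta+\gamma)(a^3+b^3).$$
This relation is symmetric and reflexive. Every degree is $r=2^{m+1}$, and $n=r^2/2$.

Take a character $\chi(x)=(-1)^{\operatorname{Tr}(cx)}$ with $c\in\mathbb F$. On functions of the form $\phi(a,\beta)\chi(x)$, the matrix $T$ acts as the symmetric $r\times r$ matrix $H_c$ whose entries are $\chi$ of the right-hand side above. The matrix $H_0$ has all entries equal to 1, so its eigenvalues are $r$, once, and $0$. For $c\ne0$, put $\delta=a+a'$. The inner product of two distinct rows $(a,\beta)$ and $(a',\beta')$ of $H_c$ is
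$$\pm\big(1+\chi(a^3+a'^3)\big)\sum_b\chi\big(\delta^2b+\delta b^2+(\beta+\beta')b^3\big).$$

If $\beta\ne\beta'$, the argument in the sum is $(b+\delta)^3+\delta^3$. Cubing is a bijection of $\mathbb F$, so the sum is zero. If $\beta=\beta'$, then $\delta\neq0$, and substituting $b=\delta u$ shows that the sum is zero unless $c\delta^3=1$. In that case, writing $a=\delta u$, the element $c(a^3+a'^3)=u^2+u+1$ has trace 1, so the first factor is zero.

Hence $H_c^2=rI$, and the eigenvalues of $T$ are $r$, once, together with $0$ and $\pm\sqrt r$. The network is therefore connected, it is self-confirming by (1), and $\alpha$ is uniform.

For the proofs, rescale $v$ to have Euclidean length one. Write $v(A)=\sum_{j\in A}v_j$ and $V=\sum_jv_j$. Then $\alpha=v/V$ and $n_e=V^2$. Let $e_j$ be the $j$-th coordinate vector and $\mathbf 1_A$ the indicator of $A$.

**Lemma 1:** *(i) For every polynomial $F$ and every agent $j$,*
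$$\sum_{i\in S}F(T)_{ij}^2\le\max_{|x|\le\rho}F(x)^2+F(r)^2v_j^2 .$$
*(ii) For every $j\in S$,*
$$(3+\rho)(d_j-r)\le2(r-1)(Kv_j^2-1).$$

**Proof:** Split $F(T)e_j$ into its component along $v$, its component in the eigenspaces with $|\lambda|\le\rho$, and the rest. The rest vanishes on $S$. The first two components are orthogonal, and their squared lengths are at most $F(r)^2v_j^2$ and $\max_{|x|\le\rho}F(x)^2$. This gives (i).

For (ii), let $q(x)=(x-\rho)(x+\rho)^2=x^3+\rho x^2-rx-r\rho$, which is nonpositive on $[-\rho,\rho]$. For $j\in S$ the vector $e_j$ has only the first two components, so
$$q(T)_{jj}\le q(r)v_j^2=2(r-1)Kv_j^2.$$
On the other hand $T_{jj}=1$, $(T^2)_{jj}=d_j$, and $(T^3)_{jj}=\sum_{a,b\in N(j)}T_{ab}\ge3d_j-2$. Hence $q(T)_{jj}\ge(3+\rho)(d_j-r)+2(r-1)$. ∎

**Proof of Theorem 2:** Example 3 proves the last sentence. Suppose the network is self-confirming, so that $S$ contains everyone. Put $M=\sum_jv_j^3$. Summing the coordinates of $Tv=rv$ gives
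$$\sum_jv_j(d_j-r)=0. \tag{4}$$
Multiply Lemma 1(ii) by $v_j$ and sum over $j$. By (4),
$$V\le KM. \tag{5}$$
Since $M\le\max_jv_j$, this proves $\max_j\alpha_j\ge1/K$.

If all degrees were equal we would have $M=1/V$, and (5) would finish the proof.[^1] In general $M\ge1/V$, which is the wrong direction. We show that the reverse inequality holds up to a factor $1+O(1/\rho)$, unless $V$ is already small.

Inequality (5) gives $V\le K$, so by enlarging $C$ we may assume that $r$ exceeds any fixed constant. We may also assume $V\ge r/2$. All constants in $O(\cdot)$ below are absolute. We use two pointwise bounds:
$$d_j\le r+r^2v_j^2,\qquad v_j^2\le1/\rho. \tag{6}$$
The first is Lemma 1(i) with $F(x)=x$. The second follows from $1=T_{jj}\ge rv_j^2-\rho(1-v_j^2)$.

Let $U=\{j:v_j\le1/(4r)\}$, let $W$ be its complement, and put $X=v(W)$. Note that $|W|\le16r^2$.

*Claim 1: $X\ge r/26$.*

First, every agent $j$ has at most $2r$ neighbours in $U$. Indeed, let $x$ be the indicator of $N(j)\cap U$ and $t$ the size of this set. Then
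$$t=(Tx)_j\le\|Tx\|\le\rho\sqrt t+r\,(x\cdot v)\le\rho\sqrt t+t/4,$$
so $t\le16r/9$.

Second, at most $r^2/2$ walks of length two start from any $j\in U$. The entries of $T^2$ are nonnegative integers, so Lemma 1(i) with $F(x)=x^2-r/2$ gives
$$\sum_l(T^2)_{jl}\le d_j+\|(T^2-\tfrac r2I)e_j\|^2\le\Big(r+\frac1{16}\Big)+\frac{r^2}4+\frac{r^2}{16}\le\frac{r^2}2 .$$

For $a\in U$, the eigenvector equation gives
$$r^2v_a=r\sum_{j\in W}T_{aj}v_j+\sum_{b\in U}T_{ab}\sum_jT_{bj}v_j .$$
Sum over $a\in U$. The first term contributes at most $2r^2X$. In the second, $v_j$ is multiplied by the number of walks $j\to b\to a$ with $a,b\in U$. This number is at most $4r^2$ for $j\in W$ and at most $r^2/2$ for $j\in U$. Thus $v(U)\le6X+v(U)/2$. It follows that $V\le13X$, which proves the claim.

*Claim 2: $M\le(1+O(1/\rho))/X$.*

Write $T\mathbf 1_W=rXv+z$. By (1), $\|z\|\le\rho\sqrt{|W|}\le4r^{3/2}$. Since $(T\mathbf 1_W)_j\le d_j$, the first bound in (6) yields
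$$v_j(X-rv_j)\le1+|z_j|/r. \tag{7}$$
By the second bound in (6) and Claim 1, $rv_j\le r^{3/4}\le X/2$ for large $r$. Hence
$$v_j\le\frac{52}r\Big(1+\frac{|z_j|}r\Big)=O(1/\rho). \tag{8}$$
So in fact $rv_j=O(X/\rho)$. Use this in (7), multiply by $v_j^2$, and sum over $j$:
$$M\le\frac{1+O(1/\rho)}X\Big(1+\frac1r\sum_jv_j^2|z_j|\Big).$$
Applying (8) to one factor $v_j$, and then the Cauchy–Schwarz inequality,
$$\frac1r\sum_jv_j^2|z_j|\le\frac{52}{r^2}\|z\|+\frac{52}{r^3}\big(\max_jv_j\big)\|z\|^2=O(1/\rho).$$
This proves the claim. With Claim 1 it gives $M=O(1/r)$.

*Claim 3: $X\ge(1-O(1/\rho))V$.*

For $j\in U$ we have $Kv_j^2\le1/16$, so Lemma 1(ii) gives $r-d_j\ge\rho$ for large $r$. By (4) and (6),
$$\rho\,v(U)\le\sum_{j\in U}v_j(r-d_j)=\sum_{j\in W}v_j(d_j-r)\le r^2M=O(r).$$
Thus $v(U)=O(\rho)$. As $V\ge r/2$, the claim follows.

Combining (5) with Claims 2 and 3, we get $V\le(1+O(1/\rho))K/V$. That is, $n_e=V^2\le r^2/2+O(r^{3/2})$. ∎

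**Proof of Theorem 3:** Influence reaches $S$ along walks, in the sense that for every $k\ge0$,
$$\sum_{i\in S}\alpha_i=r^{-k}\sum_j\alpha_j(T^k\mathbf 1_S)_j. \tag{9}$$
We show that too few walks end in $S$. Fix $j$ and put $y_j=r^kv_j^2$.

Let $F_l$ be the monic Chebyshev polynomial of degree $l$ for the interval $[-\rho,\rho]$. On this interval $|F_l|\le2(\rho/2)^l$. Its roots lie in the interval and are symmetric about zero, so $0<F_l(r)\le r^l$. If $i$ is at distance exactly $l$ from $j$, then $F_l(T)_{ij}=(T^l)_{ij}\ge1$. By Lemma 1(i), at most $4(r/4)^l+r^{2l}v_j^2$ members of $S$ are at distance $l$ from $j$. Summing over $l\le k$ and using $r\ge2$, the number within distance $k$ is at most
$$8(r/2)^k+2r^{2k}v_j^2=r^k(8\cdot2^{-k}+2y_j).$$

Lemma 1(i) with $F(x)=x^k$ also gives $\sum_{i\in S}(T^k)_{ij}^2\le r^k(1+y_j)$. By the Cauchy–Schwarz inequality,
$$r^{-k}(T^k\mathbf 1_S)_j\le\sqrt{(8\cdot2^{-k}+2y_j)(1+y_j)}.$$
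Insert this in (9) and apply Cauchy–Schwarz again:
$$\Big(\sum_{i\in S}\alpha_i\Big)^2\le(8\cdot2^{-k}+2Y)(1+Y),\qquad Y=\sum_j\alpha_jy_j\le r^k\max_j\alpha_j\le\frac{r^k}{\sqrt{n_e}} .$$
Take $k=\lfloor\log n_e/(2\log(2r))\rfloor$. Then $Y\le2^{-k}$, and the right-hand side is at most $20\cdot2^{-k}\le40\,n_e^{-1/(2\log_2(2r))}$. This proves the bound.

Finally, if all degrees are equal then $d_j=r$ and $v_j^2=1/n$. Lemma 1(ii), applied to any $j\in S$, gives $n\le K$. ∎

## 4 Application II: One-way links

The proofs in Section 3 use the fact that every link can be travelled back, so that many walks out of an agent imply many walks returning to her. Without this, the trade-off fails even at the smallest degrees. We use the networks of Kautz (1968).

**Proposition 2:** *For every $m\ge1$ there is a network with $n=3\cdot2^{m-1}$ agents, each of whom hears two others, which is self-confirming and has $n_e=n$. For all admissible initial beliefs, $P_k^i\to1/\sqrt3$ for every $i$.*

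**Proof:** Agents are words $x_1\dots x_m$ in three letters, with consecutive letters distinct. Agent $x_1\dots x_m$ hears herself and the two agents $x_2\dots x_mz$ with $z\ne x_m$. Write $T=I+A$. All row and column sums of $A$ equal 2, so $r=3$ and $\alpha$ is uniform.

There is exactly one $A$-walk of length $m$ from $x$ to $y$ if $x_m\ne y_1$, and none otherwise. There is exactly one of length $m-1$ if $x_m=y_1$, and none otherwise. So every entry of $A^m+A^{m-1}$ equals 1, and the network is strongly connected. On the invariant subspace of vectors with zero sum, $A^{m-1}(A+I)=0$. The eigenvalues of $T$ other than 3 thus lie in $\{0,1\}$, and Theorem 1(iii) applies. ∎

It is useful to compare these networks with the ring. In both, each agent hears two others, all agents have equal influence, and the limit consensus is the maximum likelihood estimate based on all the signals. The limit beliefs cannot tell the two apart. Yet in a ring of six or more agents, for generic beliefs, everyone eventually rejects the heuristic, while in the network of Proposition 2 nobody can. The question does not arise in this form for the DeGroot heuristic, whose agents pass on an estimate without a statement of confidence that could be contradicted.

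The results have three limits. First, a test uses only the current belief and the current reports, as the heuristic itself does. An agent who accumulated evidence across rounds might reject in a network that we call self-confirming. Second, Theorem 1 describes many rounds on a fixed network with a continuous state. With finitely many states and a unique maximizer of $L$, plausibility tends to one in every network. Third, we do not model what an agent does after she rejects. If she abandons the rule, Theorems 2 and 3 suggest that among sparse undirected networks it will last only in those that aggregate little information.

[^1]: For regular networks a slightly sharper bound, $n\le K-\sqrt r$, follows from Theorem 2.3 of Cioabă et al. (2016). The polynomial $q$ is of the type used there.

## References

Anunrojwong, J. and N. Sothanaphan (2018), "Naive Bayesian learning in social networks," *ACM Conference on Economics and Computation*; arXiv:1805.05878.

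Box, G. (1980), "Sampling and Bayes' inference in scientific modelling and robustness," *Journal of the Royal Statistical Society A* 143.

de Caen, D., R. Mathon and G. E. Moorhouse (1995), "A family of antipodal distance-regular graphs related to the classical Preparata codes," *Journal of Algebraic Combinatorics* 4, 317–327.

Cho, I.-K. and K. Kasa (2015), "Learning and model validation," *Review of Economic Studies* 82.

Cioabă, S., J. Koolen, H. Nozaki and J. Vermette (2016), "Maximizing the order of a regular graph of given valency and second eigenvalue," *SIAM Journal on Discrete Mathematics* 30; arXiv:1503.06286.

DeMarzo, P., D. Vayanos and J. Zwiebel (2003), "Persuasion bias, social influence, and unidimensional opinions," *Quarterly Journal of Economics* 118.

Gagnon-Bartsch, T. and M. Rabin (2016), "Naive social learning, mislearning, and unlearning," working paper.

Gagnon-Bartsch, T., M. Rabin and J. Schwartzstein, "Channeled attention and stable errors," working paper.

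Golub, B. and M. Jackson (2010), "Naïve learning in social networks and the wisdom of crowds," *American Economic Journal: Microeconomics* 2.

Hoory, S. (2005), "A lower bound on the spectral radius of the universal cover of a graph," *Journal of Combinatorial Theory B* 93.

Jensen, F. V., B. Chamberlain, T. Nordahl and F. Jensen (1991), "Analysis in HUGIN of data conflict," *Uncertainty in Artificial Intelligence* 6.

Jiang, Z. (2019), "On spectral radii of unraveled balls," *Journal of Combinatorial Theory B* 136; arXiv:1710.06719.

Kautz, W. (1968), "Bounds on directed (d,k) graphs," in *Theory of Cellular Logic Networks and Machines*, AFCRL report.

Kesten, H. and B. Stigum (1966), "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Annals of Mathematical Statistics* 37.

Laskey, K. (1991), "Conflict and surprise: heuristics for model revision," *Uncertainty in Artificial Intelligence* 7.

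Levy, G. and R. Razin, "A simple Bayesian heuristic for social learning and groupthink," working paper, LSE.

Levy, G. and R. Razin (2018), "Information diffusion in networks with the Bayesian Peer Influence heuristic," *Games and Economic Behavior* 109, 262–270.

Nilli, A. (1991), "On the second eigenvalue of a graph," *Discrete Mathematics* 91.

Nozaki, H. (2015), "Linear programming bounds for regular graphs," *Graphs and Combinatorics* 31.

Rahimian, M. A. and A. Jadbabaie (2016), "Bayesian heuristics for group decisions," arXiv:1611.01006.
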